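# A compactness proof of the consistency of tensor-based Koopman approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The AMUSEt method of Nüske, Gelß, Klus, and Clementi represents the Koopman operator on data-dependent subspaces of a tensor product space. Their main theorem states that, at fixed tensor train ranks, this representation converges in the limit of infinite data. We give a short proof of the full theorem. The orthogonal matrices computed from the data range over a compact set, and each of their limit points solves the equations that define the exact subspaces. Apart from the law of large numbers, the proof needs only the spectral theorem for symmetric matrices and the Bolzano–Weierstrass theorem. The same argument describes the limiting behavior when the spectral gap assumption is dropped.

## 1 Introduction

Metastable and coherent sets of a dynamical system can be extracted from its Koopman operator. In practice, this operator is projected onto a finite basis and estimated from data, for instance by *extended dynamic mode decomposition* [1]. For a fixed basis, the estimate converges as the sample size grows [2, 3]. Bases made of products of elementary functions are usually too large to be used directly, but they can be compressed in the *tensor train (TT) format* [4, 5]. The *AMUSEt* algorithm [6] does so by a chain of truncated singular value decompositions. Its trial spaces therefore depend on the data, and each truncation depends on all the earlier ones.

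Consistency of this procedure was established by Nüske, Gelß, Klus, and Clementi [6, Theorem 1]. They first treat a single truncation, using a perturbation theorem for invariant subspaces. An induction along the chain follows, in which empirical and exact bases are aligned at each level by solving an orthogonal Procrustes problem. Further estimates transfer the result from coefficient spaces to function spaces, then to projectors, and finally to operators. Related hierarchical principal component methods are studied in [7, 8], and recent algorithmic developments include [9, 10]. We are not aware of another proof of the theorem.

In this note, we reverse the direction of the argument. We first let the empirical bases converge along a subsequence, and then check that their limit is an admissible exact basis. No bases have to be aligned, and no distance between subspaces has to be estimated. For a single matrix, this device is classical: it yields the continuity of eigenvalues in [11, Chapter 2]. A similar extraction is applied to Koopman eigenpairs in [3]. Our contributions are the following:

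- First, we apply the device to the whole chain at once and obtain a self-contained proof of [6, Theorem 1]. No perturbation result is invoked, not even the continuity of eigenvalues.
- Second, we show that without any spectral gap, the empirical operators still approach the set of operators produced by the exact construction.

Section 2 fixes the setting, Section 3 contains the proofs, and Section 4 concludes.

## 2 Basic Concepts

We recall the projected Koopman operator in Section 2.1 and the trial spaces of AMUSEt in Section 2.2.

### 2.1 The Koopman Operator and Its Approximation

Let $\mathcal X_t\in\mathbb R^d$ be a deterministic or stochastic dynamical system, and let $\vartheta$ be the joint law of $(x,y)=(\mathcal X_0,\mathcal X_\tau)$, with marginals $\rho_0,\rho_1$. We read elements of $L^2_{\rho_0}$ as functions of $x$ and elements of $L^2_{\rho_1}$ as functions of $y$. Both spaces then lie in $L^2_\vartheta$. Given data pairs $(x_l,y_l)$, we set

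$$
\langle f,g\rangle=\mathbb E^\vartheta[fg],\qquad
\langle f,g\rangle^\wedge=\frac1m\sum_{l=1}^m f(x_l,y_l)\,g(x_l,y_l).
$$

The corresponding Gramian matrices of a vector of functions $f$ are $C(f)$ and $\widehat C(f)$. A hat always indicates dependence on the first $m$ data pairs.

As in [6], the data are assumed to obey the strong law of large numbers for $\vartheta$-integrable functions, which covers independent and ergodic sampling. Thus, for any fixed square-integrable functions $f,g$,

$$
\langle f,g\rangle^\wedge\to\langle f,g\rangle\quad\text{almost surely as } m\to\infty. \tag{1}
$$

The *Koopman operator* $\mathcal K_\tau\colon L^2_{\rho_1}\to L^2_{\rho_0}$ is the conditional expectation given $x$, so $\langle v,\mathcal K_\tau w\rangle=\langle v,w\rangle$ for $v\in L^2_{\rho_0}$. For finite-dimensional spaces $\mathbb G\subset L^2_{\rho_0}$ and $\mathbb H\subset L^2_{\rho_1}$ with orthogonal projectors $\mathcal P_{\mathbb G},\mathcal P_{\mathbb H}$, its Galerkin projection is $\mathcal K_\tau(\mathbb G,\mathbb H)=\mathcal P_{\mathbb G}\mathcal K_\tau\mathcal P_{\mathbb H}$. Expanding the two projectors in orthogonal bases $(g_i)$ and $(h_j)$ gives

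$$
\mathcal K_\tau(\mathbb G,\mathbb H)\,w=\sum_{i,j}\frac{\langle g_i,h_j\rangle\,\langle h_j,w\rangle}{\langle g_i,g_i\rangle\,\langle h_j,h_j\rangle}\;g_i. \tag{2}
$$

The empirical operator $\widehat{\mathcal K}_\tau(\mathbb G,\mathbb H)$ of [6, Section 5.1] is defined whenever $\langle\cdot,\cdot\rangle^\wedge$ is positive definite on $\mathbb G$ and on $\mathbb H$. It first maps $w$ to its empirical orthogonal projection $h\in\mathbb H$. It then returns the $u\in\mathbb G$ satisfying $\langle g,u\rangle^\wedge=\langle g,h\rangle^\wedge$ for all $g\in\mathbb G$. It is therefore also given by (2), with empirical inner products and empirically orthogonal bases.

### 2.2 Multi-linear Spectral Subspaces

Let $\psi_k\colon\mathbb R^d\to\mathbb R^{n_k}$ for $1\le k\le p$, and write $\Psi_{:k}=\psi_1\otimes\dots\otimes\psi_k$ for the pointwise Kronecker product. Define $\Phi_{:k}$ likewise from $\phi_1,\dots,\phi_p$. The entries of $\Psi=\Psi_{:p}$ and $\Phi=\Phi_{:p}$ are taken to be bases of spaces $\mathbb V\subset L^2_{\rho_0}$ and $\mathbb W\subset L^2_{\rho_1}$. As in [6, Section 5.2], where their Gramians are used, the partial products are square-integrable too. We fix ranks $r_0=1$ and $1\le r_k\le r_{k-1}n_k$.

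**Definition 1 (Sweep).** Let $O_1,\dots,O_p$ be orthogonal matrices, where $O_k$ has size $r_{k-1}n_k$. Let $U_k$ consist of the first $r_k$ columns of $O_k$, and put

$$
\theta_0=1,\qquad \theta_k=U_k^\top(\theta_{k-1}\otimes\psi_k). \tag{3}
$$

We call $(O_1,\dots,O_p)$ an *exact sweep* of $\Psi$ if, for every $k$,

$$
O_k^\top\,C(\theta_{k-1}\otimes\psi_k)\,O_k=\operatorname{diag}(\lambda_{k,1},\lambda_{k,2},\dots),\qquad \lambda_{k,1}\ge\lambda_{k,2}\ge\cdots. \tag{4}
$$

The sweep *has gaps* if $\lambda_{k,r_k}>\lambda_{k,r_k+1}$ for every $k$, with the convention $\lambda_{k,r_{k-1}n_k+1}=0$. In this case, the *multi-linear spectral subspaces* $\mathbb G^{:k}(\Psi)=\operatorname{span}\theta_k$ are said to be *well-defined*. Replacing $C$ by $\widehat C$ defines *empirical sweeps* and the spaces $\widehat{\mathbb G}^{:k}(\Psi)$.

Sweeps of both kinds always exist, by $p$ applications of the spectral theorem. By (3) and (4), $C(\theta_k)=\operatorname{diag}(\lambda_{k,1},\dots,\lambda_{k,r_k})$. These numbers are positive for a sweep with gaps, so $\theta_k$ is then an orthogonal basis that can be inserted into (2). The same holds empirically.

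The construction in [6] allows $U_k$ to be any orthonormal basis of the leading eigenspace. The next lemma shows that this gives the same spaces and the same gap condition. It concerns only the definition and is already contained in [6, Section 5.2]. We include a condensed proof.

**Lemma 1.** *Carry out the recursion (3) twice, each time taking for $U_k$ any orthonormal basis of a span of $r_k$ leading orthonormal eigenvectors of the current Gramian. If the first run has gaps, then so does the second, and their outputs satisfy $\widetilde\theta_k=Q_k\theta_k$ with orthogonal matrices $Q_k$. This holds for both $C$ and $\widehat C$.*

*Proof.* Start with $Q_0=1$. Given $Q_{k-1}$, put $f=\theta_{k-1}\otimes\psi_k$ and $R=Q_{k-1}\otimes\mathrm{Id}$. Then $\widetilde\theta_{k-1}\otimes\psi_k=Rf$ has Gramian $RC(f)R^\top$. This matrix has the same eigenvalues as $C(f)$, hence the same gap, so its leading $r_k$-dimensional eigenspace is unique. Both $\widetilde U_k$ and $RU_k$ are orthonormal bases of that space. Thus $\widetilde U_k=RU_kQ_k^\top$ for an orthogonal $Q_k$, and $\widetilde\theta_k=\widetilde U_k^\top Rf=Q_k\theta_k$. ∎

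## 3 Analysis of AMUSEt

We show in Section 3.1 that limits of empirical sweeps are exact sweeps, and deduce the theorem in Section 3.2. Section 3.3 treats the case without gaps and is not needed for the theorem.

### 3.1 Limits of Empirical Sweeps

List the entries of all $\Psi_{:k}$ and $\Phi_{:k}$ as $e_1,\dots,e_N$. With probability one, (1) holds simultaneously for the finitely many pairs $(e_i,e_j)$. We fix a data sequence with this property. The rest of the argument is deterministic.

Write $\widehat f\to f$ if $\widehat f=\sum_i\widehat a_ie_i$ and $f=\sum_ia_ie_i$ with $\widehat a_i\to a_i$ for all $i$. For vectors of functions, this is meant entrywise. Such convergence implies convergence in $L^2_\vartheta$, and by bilinearity,

$$
\widehat f\to f,\quad \widehat g\to g\qquad\Longrightarrow\qquad\langle\widehat f,\widehat g\rangle^\wedge\to\langle f,g\rangle. \tag{5}
$$

**Lemma 2.** *Choose any empirical sweep of $\Psi$ for each $m$. Every infinite set of sample sizes contains a subsequence along which*

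$$
\widehat\theta_k\to\theta_k,\qquad\widehat\lambda_{k,i}\to\lambda_{k,i}\qquad\text{for all }k,i,
$$

*where $\theta_k$ and $\lambda_{k,i}$ belong to an exact sweep. The same holds for $\Phi$.*

*Proof.* The orthogonal matrices of a given size form a compact set. Hence there is a subsequence along which $(\widehat O_1,\dots,\widehat O_p)$ converges to a tuple $(O_1,\dots,O_p)$ of orthogonal matrices. Define $\theta_k$ from this tuple by (3).

By (3), the coefficients of $\theta_k$ and of $\theta_{k-1}\otimes\psi_k$ with respect to $\Psi_{:k}$ are polynomials in the entries of $O_1,\dots,O_k$. The empirical coefficients are the same polynomials in the entries of $\widehat O_1,\dots,\widehat O_k$. Therefore $\widehat\theta_k\to\theta_k$ and $\widehat\theta_{k-1}\otimes\psi_k\to\theta_{k-1}\otimes\psi_k$. By (5),

$$
\operatorname{diag}(\widehat\lambda_{k,1},\widehat\lambda_{k,2},\dots)
=\widehat O_k^\top\,\widehat C(\widehat\theta_{k-1}\otimes\psi_k)\,\widehat O_k
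\;\longrightarrow\;
O_k^\top\,C(\theta_{k-1}\otimes\psi_k)\,O_k.
$$

A limit of diagonal matrices with non-increasing diagonals is again of this form. So (4) holds, and $\widehat\lambda_{k,i}\to\lambda_{k,i}$. ∎

### 3.2 Convergence of the Projected Koopman Operator

Below, $\|\cdot\|$ is the operator norm for maps from $\mathbb W\subset L^2_{\rho_1}$ to $L^2_{\rho_0}$. For maps with values in $\mathbb V$, it is the norm of $L(\mathbb W,\mathbb V)$ used in [6]. This way, we need not assume that the partial products lie in $\mathbb V$ and $\mathbb W$.

**Theorem 1** ([6, Theorem 1])**.** *Let (1) hold, and let the multi-linear spectral subspaces of $\Psi$ and $\Phi$ be well-defined for the ranks $r_1,\dots,r_p$. Then, almost surely, their empirical counterparts are well-defined for all large $m$, and for every $1\le k\le p$,*

$$
\big\|\widehat{\mathcal K}_\tau\big(\widehat{\mathbb G}^{:k}(\Psi),\widehat{\mathbb G}^{:k}(\Phi)\big)-\mathcal K_\tau\big(\mathbb G^{:k}(\Psi),\mathbb G^{:k}(\Phi)\big)\big\|\to0. \tag{6}
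$$

*Proof.* Choose empirical sweeps of $\Psi$ and $\Phi$ for each $m$, with outputs $\widehat\theta_k$ and $\widehat\omega_k$. Suppose the claim fails for the data sequence fixed above. Then there are $\varepsilon>0$ and infinitely many $m$ for which either one of the two sweeps lacks a gap, or the norm in (6) exceeds $\varepsilon$ for some $k$.

Applying Lemma 2 twice, we find a subsequence of these $m$ along which $\widehat\theta_k\to\theta_k$, $\widehat\omega_k\to\omega_k$, and all eigenvalues converge, with limits belonging to exact sweeps. By Lemma 1, these exact sweeps have gaps, and $\theta_k,\omega_k$ are orthogonal bases of $\mathbb G^{:k}(\Psi),\mathbb G^{:k}(\Phi)$. Since the eigenvalues converge, the empirical sweeps along the subsequence eventually have gaps as well.

For each entry $w$ of $\Phi$, the empirical version of (2) now reads

$$
\widehat{\mathcal K}_\tau\big(\widehat{\mathbb G}^{:k}(\Psi),\widehat{\mathbb G}^{:k}(\Phi)\big)\,w
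=\sum_{i,j=1}^{r_k}
\frac{\langle\widehat\theta_{k,i},\widehat\omega_{k,j}\rangle^\wedge\,\langle\widehat\omega_{k,j},w\rangle^\wedge}
{\langle\widehat\theta_{k,i},\widehat\theta_{k,i}\rangle^\wedge\,\langle\widehat\omega_{k,j},\widehat\omega_{k,j}\rangle^\wedge}\;\widehat\theta_{k,i}. \tag{7}
$$

By (5), every inner product converges, and those in the denominator have positive limits. So (7) converges in $L^2_{\rho_0}$ to the same expression without hats, which equals $\mathcal K_\tau(\mathbb G^{:k}(\Psi),\mathbb G^{:k}(\Phi))\,w$ by (2). Convergence on a basis of the finite-dimensional space $\mathbb W$ implies convergence in operator norm. Thus (6) holds along the subsequence for every $k$, contradicting the choice of the $m$. ∎

### 3.3 Sweeps without Gaps

The gaps served only to identify the limit and to keep the denominators in (7) positive. Positivity already follows from the linear independence of the bases, which gives the following extension.

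**Proposition 1.** *Let (1) hold, and make no assumption on gaps. Let $\mathcal S_k$ be the set of operators $\mathcal K_\tau(\operatorname{span}\theta_k,\operatorname{span}\omega_k)$ arising from exact sweeps of $\Psi$ and $\Phi$. Then, almost surely, for every choice of empirical sweeps and every $k$, the empirical operator below is defined for all large $m$, and*

$$
\inf_{S\in\mathcal S_k}\big\|\widehat{\mathcal K}_\tau(\operatorname{span}\widehat\theta_k,\operatorname{span}\widehat\omega_k)-S\big\|\to0.
$$

*Proof.* The entries of $\Psi_{:k}$ are linearly independent in $L^2_{\rho_0}$, since multiplying a relation among them by $\psi_{k+1,1}\cdots\psi_{p,1}$ gives a relation among the entries of $\Psi$. By (3), $\theta_k=B_k^\top\Psi_{:k}$, where $B_0=1$ and $B_k=(B_{k-1}\otimes\mathrm{Id})U_k$ has orthonormal columns. Hence no entry of $\theta_k$ vanishes in $L^2_{\rho_0}$, and likewise for $\omega_k$.

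Given any infinite set of sample sizes, take a subsequence as in Lemma 2 for both $\Psi$ and $\Phi$. Along it, the denominators in (7) have positive limits. So the empirical operator is eventually defined, is given by the right-hand side of (7), and converges to an element of $\mathcal S_k$. Since the infinite set was arbitrary, the claim follows. ∎

**Remark 1.** Without gaps, convergence to a single operator can fail. Let $y=x$ be uniform on $[0,1]$, sampled independently. Take $p=r_1=1$, and let $\psi_1=\phi_1$ consist of the indicator functions of the two halves of the interval. The empirical operator on $\mathbb W$ is the orthogonal projector onto the indicator of the half containing more samples. The difference of the two counts is a simple symmetric random walk, which almost surely takes both signs infinitely often. Hence both projectors are limit points.

## 4 Summary

The consistency theorem for AMUSEt follows from two facts: the equations defining a sweep pass to the limit, and the projected Koopman operator is an explicit expression in finitely many inner products. Of the auxiliary results in [6], only the independence of the choice of bases remains, and it is reproved in Lemma 1. The perturbation theorem, the Procrustes lemma, the comparison of subspace distances, and the separate analysis of the matrix case are no longer required. Like the original theorem, the result is qualitative and gives no rate of convergence.
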